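# Near-Optimal Scheduling of Elastic Jobs in Machine Learning Clusters with $1+\varepsilon$ Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training jobs in a shared machine learning cluster are elastic: their allocations can change while they run, and their utility depends on when they finish. We show that total utility can be brought arbitrarily close to optimal, for jobs of any size, if the cluster has a fixed number of divisible resources and runs $1+\varepsilon$ times faster than the benchmark. Each job may have its own arrival time, concave speed function and non-increasing utility. Offline, a randomized algorithm earns $1-\varepsilon$ of the optimum in expectation, in time polynomial in the number of jobs and the number $T$ of time slots. Without extra speed, the problem is APX-hard on two resources. Online, we earn $1-\varepsilon$ of the expected offline optimum, also in polynomial time, under three further assumptions. Jobs are independent and can be sampled. Each utility is constant during the first $1/\Gamma$ of the job's lifetime and zero after that lifetime. Each job is announced $(\Gamma+\log T)^{O(1)}$ of its own lifetimes in advance. Neither independence nor notice can be dropped.

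## I. Introduction

Companies train many machine learning (ML) models on one shared cluster. A training job can be given more or fewer workers and parameter servers as it runs, and its speed depends on its share of GPUs, CPUs, memory and bandwidth. The operator must decide which jobs to run, how quickly to finish each, and how to divide the cluster over time.

Bao, Peng, Wu and Li [1] formulated this as maximizing the sum of completion-time utilities. Their online algorithm OASiS has a competitive ratio that grows logarithmically with the utility range, the timespan and the cluster size. Its analysis assumes that demands are small relative to a server. The offline optimum was itself out of reach: they report two days of computation for ten jobs.

How close to that optimum can an efficient scheduler come when a single job may fill the cluster? We answer this for a fixed number of divisible resources and arbitrary concave speed functions, under $1+\varepsilon$ speed augmentation [7].

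- **Offline**, a $1-\varepsilon$ fraction is attainable in expectation, in time polynomial in the numbers of jobs and slots (Theorem 1). Both the extra speed and the bound on the number of resources are needed (Theorem 2).
- **Online**, the same fraction of the expected offline optimum is attainable in polynomial time (Theorem 3). Here jobs must be independent and samplable, each utility must vary only over response times within a factor $\Gamma$, and each job must give notice of $(\Gamma+\log T)^{O(1)}$ times its own lifetime. Without notice or without independence, the fraction is at most about $4/5$ (Theorem 4).

The online model differs from the adversarial one of [1]. Its notice still leaves real uncertainty, because a long job must start before the short jobs competing with it are announced.

The main obstacle is that jobs live on about $\log T$ time scales, so a small error at each scale adds up to a large one. Both algorithms therefore make what one scale passes to the others correct in expectation. The offline algorithm samples aggregate demands from a linear program, from long scales to short, and then assigns jobs from short scales to long. The online algorithm selects long jobs against a simulated future. It then matches the real short jobs to simulations that reserve the same room for the long ones.

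## II. Related Work

### A. Distributed Machine Learning Systems

The primal-dual approach of [1] was extended to co-located workers and parameter servers in [2], again with a logarithmic ratio. Systems such as Optimus [3] resize jobs heuristically. Li, Harchol-Balter and Berg [4] optimize core allocation under concave speedups in a mean-field limit. Our model of concave speeds on several resources is that of Im, Kulkarni and Munagala [5]. They, and more recently [6], study it for objectives such as weighted completion time.

### B. Job Scheduling and Resource Allocation

Offline, Jain et al. [8] treat deadline jobs with linear speedup on one resource. Their guarantee approaches one only when all jobs are narrow and have large slack. For arbitrary utilities on one machine without arrival times, Faenza, Segev and Zhang [9] obtain $1/2-\varepsilon$ in polynomial time and $1-\varepsilon$ in quasi-polynomial time, at unit speed. In that setting Höhn, Mestre and Wiese [10] obtain optimal cost at speed $1+\varepsilon$. This is the closest predecessor of Theorem 1. With augmentation and quasi-polynomial time, non-preemptive deadline jobs admit a $(1+\varepsilon)$-approximation [11], or $2+\varepsilon$ if their demands differ [12].

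Online, slack or extra speed gives constant competitive ratios against an adversary [13], [14]. Ratios near one are known for stochastic arrivals when requests are small relative to capacity [15], [16]. We know of no earlier near-optimal guarantee, offline or online, for general multi-resource elastic jobs of any size with arrival times.

Several tools are borrowed:

- random shifting [17];
- enumerating patterns and filling them by a linear program [10];
- top-down rounding on a tree [18];
- slowly varying budgets that shorten descriptions [19];
- preserving a distribution by matching independent replicas [20];
- the fact that conditioning barely affects most coordinates of a product distribution [21].

Lemma 3 is a relative of the equivalence between Carleson and sparse families in harmonic analysis [22].

## III. Problem Model

### A. Distributed Machine Learning System

There are $T\ge4$ time slots, $I$ jobs and $D$ divisible resources of capacity one. Job $i$ has:

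- an arrival slot $a_i$;
- a concave, non-decreasing *speed function* $g_i:\mathbb R_{\ge0}^D\to\mathbb R_{\ge0}$ with $g_i(0)=0$, giving the fraction of the job done in one slot;
- a non-negative, non-increasing utility $f_i$ of its completion slot.

We only need to evaluate $f_i$ and $g_i$, whose values are rationals of polynomial length. Both $D$ and $\varepsilon$ are constants.

This covers the problem of [1] when the numbers of workers and parameter servers may be fractional and the servers belong to a bounded number of classes. Take one resource for each server class and resource type. Let $g_i(x)$ be the largest number of workers that $x$ supports under the parallelism and parameter-server constraints, divided by the job's work. This is the value of a linear program as a function of its right-hand side, so it is concave. Completion remains all-or-nothing.

We repeatedly use
$$g_i\Big(\sum_j\alpha_jx_j\Big)\ge\sum_j\alpha_jg_i(x_j)\qquad\text{if }\alpha_j\ge0,\ \sum_j\alpha_j\le1.\tag{1}$$

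### B. Offline Optimization Problem

A schedule gives job $i$ a vector $x_i(t)\ge0$ in each slot $t\ge a_i$, with $\sum_ix_i(t)\le\mathbf 1$. At *speed* $\sigma$, the job completes in the first slot $C$ with $\sigma\sum_{t=a_i}^{C}g_i(x_i(t))\ge1$ and earns $f_i(C)$. Unfinished jobs earn nothing. OPT is the largest total utility at speed one.

### C. Online Problem

Each job has a known arrival slot $a_i$ and an integer *lifetime* $L_i\ge1$. Its *range* is $[a_i,a_i+L_i-1]\subseteq[1,T]$. The pairs $(g_i,f_i)$ are drawn independently from distributions that the scheduler can sample. The outcome $f_i\equiv0$ means that no job is submitted.

Utilities are *$\Gamma$-regular*, for some $1\le\Gamma\le T$, if each $f_i$ is constant on the first $\lfloor L_i/\Gamma\rfloor$ slots of its range and zero after the range. The case $\Gamma=1$ gives hard deadlines. With *notice $\Lambda$*, the pair $(g_i,f_i)$ is revealed at the start of slot $\max\{1,a_i-\Lambda L_i\}$. The scheduler allocates slot by slot and may leave a started job unfinished.

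## IV. Offline Algorithm

### A. Problem Reformulation

Fix $\eta$ such that $1/\eta\ge20$ is an integer. Appendix A defines an integer $M$ depending only on $\eta$ and $D$. Put
$$\zeta=\frac{\eta^2}{6DM},\qquad \mathcal U=\{\zeta,2\zeta,\dots,M\}^D,\qquad m=\frac{|\mathcal U|M}{\eta}.$$

A job with *scale* $s$ that runs in *mode* $u\in\mathcal U$ uses the vector $su$. A *timetable* consists of numbers $\varphi(t,u)\ge0$ with $\sum_u\varphi(t,u)\le1$. Write $\bar\varphi(t)=\sum_u\varphi(t,u)u$. By (1), the allocation $s\bar\varphi(t)$ gives progress at least $\sum_u\varphi(t,u)g_i(su)$.

A *mix* is a map $\nu:\mathcal U\to\{0,\frac1m,\dots,1\}$ with sum at most one. Let $\mathcal N$ be the set of mixes, and let $G_i(s,\nu)=\sum_u\nu(u)g_i(su)$.

Intervals $W_j$ with heights $s_j$ are *$A$-sparse* if $\sum_{j:W_j\subseteq J}s_j|W_j|\le A|J|$ for every interval $J$.

**Lemma 1 (Normal Form).** *Suppose a schedule completes each job $i$ of some set within an interval $W_i$. Let $s_0\le1/I$ be a power of two. In polynomial time one can find powers of two $s_i\in[s_0,1]$ and timetables $\varphi_i$ supported on $W_i$ such that:*

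- **(N1)** *$\sum_is_i\bar\varphi_i(t)\le(1+3\eta)\mathbf 1$ for all $t$.*
- **(N2)** *The intervals $W_i$ with heights $s_i$ are $3D$-sparse.*
- **(N3)** *Either $s_i=s_0$ or $|W_i|\,g_i(\frac12\zeta s_i\mathbf 1)<1$.*
- **(N4)** *Suppose disjoint intervals $F\subseteq W_i$ leave at most $\eta|W_i|/M$ slots of $W_i$ uncovered. Let $\nu_{i,F}$ be the mean of $\varphi_i$ over $F$, rounded down to a mix. Then $\sum_F|F|\,G_i(s_i,\nu_{i,F})\ge1-4\eta$.*

**Time tree.** Given an integer $b\ge2M/\eta$, put $k=4/\eta$ and $B=b^k$. Choose $j\in\{0,\dots,k-1\}$ uniformly, split each slot into $b^j$ *ticks*, and divide every $g_i$ by $b^j$. A job arrives at the first tick of its arrival slot, and a tick has the utility of its slot. By (1), averaging a tick schedule within slots loses nothing, so we work with ticks.

Let $d$ be least with $B^{d-1}\ge b^jT$. Place the ticks consecutively on the leaves of a complete $B$-ary tree of depth $d$, after a uniform offset in $\{0,\dots,B^{d-1}-1\}$. Utilities are zero past the last tick. We identify each node with its interval of leaves. An interval $W$ *fits* node $v$ if $W\subseteq v$ and $|W|\ge b^3|v|/B$. It fits at most one node.

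**Lemma 2 (Fitting).** *A fixed interval of slots fits a node with probability at least $1-2\eta$.*

Both lemmas are proved in Appendix A.

**Options.** In this section $b$ is a large constant, chosen in Appendix B, and $s_0$ is the largest power of two not exceeding $1/(bI)$. An *option* of job $i$ at an internal node $v\ni a_i$ is a triple $o=(W,\nu,s)$. Here $W$ is a union of at least $b$ consecutive children of $v$, all later than the child containing $a_i$. Further, $\nu$ is a mix and $s\in[s_0,1]$ is a power of two. We require
$$|W|\,G_i(s,\nu)\ge1-4\eta,\qquad\text{and}\qquad s=s_0\ \text{ or }\ |W|\,g_i(\tfrac12\zeta s\mathbf 1)<1.\tag{2}$$
The value $f_i(o)$ is the utility at the last tick of $W$.

The *home* of a job is the smallest node at which it has an option. Its options at larger nodes are *away* options. The *type* $\kappa$ of an option records $W$, $\nu$, and whether it is home or away. Each internal node has the same constant number $K$ of types.

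**States.** Let $\beta_{\max}$ be the power of two in $[3DB,6DB)$, and let $\rho=\eta^2/(48DB^2KM)$. A *label* of an internal node consists of a budget $\beta\le\beta_{\max}$, which is a power of two, and a size $S_\kappa\in\{0,\rho\beta,\dots,\beta\}$ for each type. The root has budget $\beta_{\max}$, and every other budget is at least half that of the parent. Leaves have an empty label.

A *state* $h$ at $v$ specifies $v$ and the labels of $v$ and its ancestors. Write $h'\succeq h$ if $h'$ is a state at $v$ or a descendant that agrees with $h$. A *packing* for $h$ gives each job with home $v$ at most one option at $v$, so that the scales in each type $\kappa$ sum to at most $S_\kappa(h)$.

### B. Linear Program

There are three kinds of non-negative variables:

- $\pi(h)$, the probability of state $h$;
- $z(h,i,o)$, for options $o$ of job $i$ at the node of $h$;
- $\phi(h,\kappa,u)$, for states $h$ at a leaf $t$ and types $\kappa$ with $t\in W_\kappa$.

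We maximize $\sum f_i(o)z(h,i,o)$. The probabilities of the root states sum to one. For each state $h$ at an internal node $v$, we require:

$$\sum_{h'\succeq h\text{ at }c}\pi(h')=\pi(h)\quad\text{for each child }c\text{ of }v;\tag{3}$$
$$\sum_{h'\succeq h}\sum_oz(h',i,o)\le\pi(h)\quad\text{for each job }i;\tag{4}$$
$$\sum_{h'\succeq h}\sum_{i,o}s_o|W_o|\,z(h',i,o)\le3D|v|\,\pi(h);\tag{5}$$
$$\sum_{(i,o)\text{ of type }\kappa}s_o\,z(h,i,o)\le S_\kappa(h)\pi(h)\quad\text{for each away type }\kappa\text{ at }v;\tag{6}$$
$$\sum_{t\in W_\kappa}\ \sum_{h'\succeq h\text{ at }t}\phi(h',\kappa,u)\ge(1-\eta)\nu_\kappa(u)|W_\kappa|\,\pi(h)\quad\text{for each }\kappa\text{ at }v\text{ and each }u.\tag{7}$$

The home entries of $z(h,\cdot,\cdot)$ must equal $\pi(h)$ times a convex combination of packings for $h$. For each leaf state $h$, we require
$$\sum_u\phi(h,\kappa,u)\le\pi(h)\ \text{ for each }\kappa,\qquad\sum_{\kappa,u}S_\kappa(h)\phi(h,\kappa,u)\,u\le(1+4\eta)\pi(h)\mathbf 1.\tag{8}$$

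### C. Rounding to a Schedule

**Algorithm 1 (Offline Scheduling).**

1. Draw the time tree and solve the linear program.
2. Draw the root state from $\pi$. Given a node's state $h$, each child independently draws a state $h'\succeq h$ with probability $\pi(h')/\pi(h)$.
3. At each internal node, independently draw a packing from the convex combination for its state.
4. Each job left unplaced at its home visits the ancestors of its home in increasing order. At state $h$ it takes option $o$, and stops, with probability
$$\frac{z(h,i,o)}{\pi(h)-\sum_{h'\succeq h,\,h'\ne h}\sum_{o'}z(h',i,o')}.$$
These draws are independent, and $0/0=0$.
5. At a leaf $t$ with state $h$, put $\varphi_\kappa(t,u)=\phi(h,\kappa,u)/\pi(h)$. A job whose option has type $\kappa$ and scale $s$ requests $s\bar\varphi_\kappa(t)$ at each $t\in W_\kappa$.
6. Call $t$ *overloaded* if the requests exceed $1+6\eta$ in some resource. Allocate nothing at such ticks. Elsewhere, allocate the requests divided by $1+6\eta$.

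Constraint (4) ensures that the probabilities in step 4 sum to at most one.

### D. Theoretical Analysis

**Theorem 1 (Approximation).** *For fixed $D$, Algorithm 1 runs in time polynomial in $I$ and $T$. It returns a feasible schedule whose expected utility at speed $1+20\eta$ is at least $(1-3\eta)\mathrm{OPT}$.*

Appendix B gives the proof. Taking $\eta\le\varepsilon/20$ yields the offline result stated in the introduction.

**Theorem 2 (Hardness).** *The following hold even for hard deadlines and unit utilities.*

*(a) At speed one, the problem is APX-hard for $D=2$ and piecewise linear speed functions.*

*(b) If $D$ is part of the input, then for any speed below $2$ and any fixed $\varepsilon>0$, earning $I^{\varepsilon-1}\mathrm{OPT}$ is NP-hard.*

Appendix C gives the proof.

## V. Online Algorithm

### A. Plans

Draw a time tree with a new parameter $b\ge\max\{2\Gamma,2M/\eta\}$, chosen in Appendix D. *Attach* each job to the node that its range fits, and discard the other jobs. Group the children of each internal node into *cells* of $b$ consecutive children. Let $\omega_v$ be the realization of the jobs attached to $v$. Let $\omega[v]$ be that of the jobs attached to $v$ or its descendants.

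The *root planner* takes a realization of all attached jobs and applies Theorem 1 to earn $1-\eta$ of their optimum at speed $1+\eta$. From now on we absorb this factor $1+\eta$ into $g_i$.

The planner *selects* the jobs that earn positive utility. For each, $W_i$ runs from arrival to completion, lengthened if necessary to $\lfloor L_i/\Gamma\rfloor$ slots. Lengthening does not change the utility. The interval covers at least $1/(2\Gamma)$ of the range, so it is at least $b$ times as long as a cell of the job's node.

The planner applies Lemma 1 with $s_0\in(1/(2I),1/I]$. It forms the mixes $\nu_{i,F}$ for the cells $F\subseteq W_i$ of the job's node. These cells miss at most $2|W_i|/b$ ticks, so (N4) applies.

For each cell $F$ and mix $\nu\ne0$, consider the jobs with $\nu_{i,F}=\nu$:

- Let $\lambda_F(\nu)$ be their total scale, rounded down to a multiple of $\Delta=\eta/(dM|\mathcal N|)$.
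- Let $\varphi_{F,\nu}$ be the scale-weighted average of their timetables on $F$, or the constant timetable $\nu$ if there are none.

The vector $\lambda_F$ is the *label* of $F$. The selected jobs with their data, the labels and the timetables form a *plan*. Every such plan satisfies
$$\sum_{t\in F}\varphi_{F,\nu}(t,u)\ge\nu(u)|F|,\tag{9}$$
$$\sum_{F\ni t}\sum_\nu\lambda_F(\nu)\bar\varphi_{F,\nu}(t)\le(1+3\eta)\mathbf 1.\tag{10}$$
Restricting a plan to a node keeps the jobs and cell labels of that node's subtree, and all timetable entries at its ticks.

### B. Scheduling with Planners

Each node $v$ gets a randomized planner $\mathcal A_v$, which maps a value of $\omega[v]$ to a plan restricted to $v$. Every call uses fresh randomness. The integer $N$ below is chosen in Appendix D.

**Algorithm 2 (Online Scheduling).** Process each node at the start of the slot in which it begins, parents first. Nodes beginning before slot 1 are processed initially.

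1. At an internal node $v$, call $\mathcal A_v$ on the true $\omega_v$ and a fresh sample of the jobs below $v$. *Adopt* the selected jobs attached to $v$, with their scales and mixes, and the labels of the cells of $v$.
2. For each child $c$, lying in cell $F$, define $\mathcal A_c(\omega[c])$ as follows.
   - Produce plans $P_1,\dots,P_N$. For each, call $\mathcal A_v$ on the true $\omega_v$, the input $\omega[c]$, and fresh samples for the other children. Let $\lambda'_n$ be the label of $F$ in $P_n$.
   - Let $\lambda_1$ be the adopted label of $F$. Produce $\lambda_2,\dots,\lambda_N$ by independently repeating the experiment of step 1.
   - Choose a permutation $\tau$ uniformly among those maximizing the number of $n$ with $\lambda_n=\lambda'_{\tau(n)}$.
   - Return $P_{\tau(1)}$ restricted to $c$. If $\lambda'_{\tau(1)}\ne\lambda_1$, first set the timetables of $F$ to zero.
3. At a leaf $t$, call $\mathcal A_t$ to obtain the *executed* timetables. An adopted job with mix $\nu\ne0$ in a cell $F\ni t$ receives $s_i\bar\varphi_{F,\nu}(t)/(1+4\eta)$.

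With probability $\eta$, decided at the outset, we run a *backup* instead. It picks a uniform depth in $\{0,\dots,d-1\}$. At each node of that depth it applies Theorem 1 to the attached jobs alone, earning $1-\eta$ of their optimum with a further speed factor $1+\eta$. Each job runs only in its range.

### C. Theoretical Analysis

**Theorem 3 (Online Guarantee).** *Fix $D$ and $\eta$, and let jobs be independent and samplable, with $\Gamma$-regular utilities. There is a constant $C$ such that, with notice $C(\Gamma+\log T)^C$, Algorithm 2 runs in time polynomial in $I$ and $T$. It produces a feasible schedule whose expected utility at speed $1+20\eta$ is at least $(1-5\eta)\mathbb E[\mathrm{OPT}]$. If running time is unrestricted, notice $C(\Gamma+\log\log T)^C$ suffices.*

Appendix D gives the proof.

**Theorem 4 (Need for Notice and Independence).** *Let $D=1$, with hard deadlines and speed $1+\varepsilon$. With independent jobs and notice zero, no online algorithm guarantees more than $(4/5+2\varepsilon)\mathbb E[\mathrm{OPT}]$. If jobs may be correlated and the notice is $o(T)$, none guarantees more than $(4/5+2\varepsilon+o(1))\mathbb E[\mathrm{OPT}]$.*

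Appendix E gives the proof.

## VI. Conclusion

With a fixed number of divisible resources and slightly more speed, large elastic jobs do not prevent near-optimal scheduling. For independent jobs with regular utilities, this remains true online if each job gives notice on its own time scale. The constants and exponents are very large, so the algorithms establish what is possible and are not ready for deployment. We leave open integral placement of workers on servers, arbitrary utilities online with similar notice, and a notice factor independent of $T$.

## Appendix A. Proofs of Lemmas 1 and 2

### A. Preliminaries

**Lemma 3 (Spreading).** *Let intervals $W_j$ have masses $p_j\ge0$, and let $0\le c(t)\le A$. Suppose $\sum_{j:W_j\subseteq J}p_j\le\sum_{t\in J}c(t)$ for every interval $J$. For $0<\theta<1$, one can compute probability vectors $\psi_j$ on $W_j$ such that*
$$\psi_j(t)\le\frac1{\theta|W_j|},\qquad\sum_jp_j\psi_j(t)\le c(t)+\frac{2A\theta}{1-\theta}.$$

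*Proof.* Take $\psi_j$ uniform if $p_j=0$. For the others, build a network with three kinds of arcs:

- from the source to $j$, with capacity $p_j$;
- from $j$ to each $t\in W_j$, with capacity $p_j/(\theta|W_j|)$;
- from $t$ to the sink, with capacity $c(t)+2A\theta/(1-\theta)$.

It suffices to show that every cut has capacity at least $\sum_jp_j$. Let $S$ be the slots on the source side. Each $j$ with $|W_j\setminus S|\ge\theta|W_j|$ contributes at least $p_j$, whichever side it is on.

Let $U$ be the union of the remaining intervals. Each satisfies $|W_j\setminus S|\le\frac\theta{1-\theta}|W_j\cap S|$. A minimal subfamily covering $U$ covers no slot more than twice, so $|U\setminus S|\le\frac{2\theta}{1-\theta}|S|$. Applying the hypothesis to the maximal intervals of $U$ bounds the remaining mass by $\sum_{t\in S}c(t)+A|U\setminus S|$. This is at most the capacity from $S$ to the sink. ∎

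**Lemma 4 (Pausing).** *For an $A$-sparse family and $0<\gamma<1$, one can compute $\mu_j:W_j\to[0,1]$ with $\sum_t\mu_j(t)=(1-\gamma)|W_j|$ and $\sum_js_j\mu_j(t)\le2A/\gamma$.*

*Proof.* Apply Lemma 3 with $p_j=s_j|W_j|$, $c\equiv A$ and $\theta=1-\gamma$. Set $\mu_j=\theta|W_j|\psi_j$. The load is at most $\theta A(1+\theta)/\gamma\le2A/\gamma$. ∎

### B. Proof of Lemma 1

Put
$$n_0=(1+D/\eta)^D,\qquad\theta=\frac{\eta}{4Dn_0},\qquad M_0=\frac2{\theta\eta},\qquad M=M_0+\frac1\theta.$$
Write $\|\cdot\|$ for the maximum norm, so that $\sum_i\|x_i(t)\|\le D$. Discard allocations outside $W_i$. Let $V_i=\sum_t\|x_i(t)\|$, and choose credits $0\le y_i(t)\le g_i(x_i(t))$ summing to one.

*Removing bursts.* Call $t$ a *burst* of $i$ if $\|x_i(t)\|>M_0V_i/|W_i|$ or $y_i(t)>M_0/|W_i|$. Job $i$ has at most $2|W_i|/M_0$ bursts, and $x_i(t)\ne0$ at each. The *shape* of a burst is $x_i(t)/\|x_i(t)\|$, rounded up coordinatewise to multiples of $\eta/D$. There are at most $n_0$ shapes.

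Apply Lemma 3 separately to each shape $\xi$. The mass of job $i$ is the total norm of its bursts of shape $\xi$. The function $c_\xi(t)\le D$ is the total norm of all such bursts at $t$. The additive term in Lemma 3 is at most $4D\theta=\eta/n_0$.

For a burst $t'$ of $i$, let $\psi_{i,t'}$ be the probability vector obtained for its shape. Define
$$x'_i(t)=(1-\eta)\,x_i(t)\,\mathbb 1[t\text{ is not a burst}]+\sum_{t'\text{ burst}}\psi_{i,t'}(t)\,x_i(t').$$
Define $y'_i$ from $y_i$ by the same formula. The coefficients in the last sum total at most $2/(\theta M_0)=\eta$, so (1) gives $g_i(x'_i(t))\ge y'_i(t)$. Also,
$$\sum_ty'_i(t)\ge1-\eta,\qquad y'_i(t)\le\frac M{|W_i|},\qquad\|x'_i(t)\|\le\frac{MV_i}{|W_i|}.$$

The moved bursts put load at most $\sum_\xi(c_\xi(t)+\eta/n_0)\xi$ on $t$. Rounding the shapes adds at most $\eta\mathbf 1$ to the original burst load, and so does the term $\eta/n_0$. Hence $\sum_ix'_i(t)\le(1+2\eta)\mathbf 1$.

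*Choosing scales.* Let $s_i$ be the least power of two that is at least $\max\{s_0,V_i/|W_i|\}$. Then $s_i\le1$. Since $\sum_{W_i\subseteq J}V_i\le D|J|$ and $Is_0\le1$, property (N2) holds. Let $u_i(t)$ be the least mode dominating $x'_i(t)/s_i$.

While (N3) fails for $i$, halve $s_i$ and set $u_i\equiv\zeta\mathbf 1$. This preserves (N2), and after each halving $g_i(s_iu_i(t))\ge1/|W_i|$. Whether or not any halving occurs, we end with
$$s_iu_i(t)\le x'_i(t)+\zeta s_i\mathbf 1,\qquad\sum_{t\in W_i}\min\Big\{g_i(s_iu_i(t)),\frac M{|W_i|}\Big\}\ge1-\eta.\tag{11}$$

*Pausing.* Apply Lemma 4 with $\gamma=\eta/M$, and set $\varphi_i(t,u)=\mu_i(t)\mathbb 1[u=u_i(t)]$. The load is at most $1+2\eta+6D\zeta/\gamma=1+3\eta$, which is (N1).

For (N4), time is lost to pausing, to uncovered slots, and to rounding the mixes. Each loss is at most $\eta|W_i|/M$, the last because $|\mathcal U|/m=\eta/M$. Each therefore removes at most $\eta$ from the sum in (11). ∎

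### C. Proof of Lemma 2

Measured in ticks, let $b^e\le|W|<b^{e+1}$. The residue of $e$ modulo $k$ is uniform, so it lies in $\{3,\dots,k-2\}$ with probability $1-\eta$. In that case $l=\lfloor e/k\rfloor$ satisfies $b^3B^l\le|W|<B^{l+1}/b$ and $l+1\le d-1$. The offset is uniform modulo $B^{l+1}$. Thus $W$ crosses a boundary between nodes of that size with probability at most $1/b\le\eta$. Otherwise it fits. ∎

## Appendix B. Proof of Theorem 1

Put $\delta=13DM^2/(\zeta b)$. Choose the constant $b\ge2M/\eta$ so large that
$$2\delta\le\eta,\qquad\frac{|\mathcal U|m^2}{\eta^2b}+\frac{4D\delta m}{\eta^3}\le\eta.\tag{12}$$
This is possible because $M$, $\zeta$, $\mathcal U$ and $m$ do not depend on $b$.

### A. Running Time

We have $d\le\log_BT+3$. Along a path with budgets $\beta_0,\beta_1,\dots$, the integers $l-\log_2(\beta_{\max}/\beta_l)$ are non-decreasing and lie in $[0,d]$. There are therefore at most $4^d$ budget sequences. Each node has at most $4^d(1+1/\rho)^{Kd}=T^{O(1)}$ states.

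Packings are the source–sink paths of a layered graph that processes one job per layer and records the total scale in each type. These totals are multiples of $s_0$ bounded by $\beta_{\max}$, so the graph has $I^{O(1)}$ vertices. A flow of value $\pi(h)$ in this graph expresses the packing constraint, and a path decomposition implements step 3. The whole program has polynomial size.

### B. Value of the Linear Program

**Lemma 5.** *The expected optimum of the linear program is at least $(1-2\eta)\mathrm{OPT}$.*

*Proof.* Take an optimal schedule, and let $W_i$ run from the arrival of each completed job to its completion. Keep the jobs whose intervals fit a node. By Lemma 2, their expected utility is at least $(1-2\eta)\mathrm{OPT}$. Apply Lemma 1 to them.

Suppose $W_i$ fits $v$. Let $W'_i$ consist of the children of $v$ inside $W_i$, except the child containing $a_i$. There are at least $b^3-2\ge b$ of them, and they miss at most $2|W_i|/b^3$ ticks. By (N3) and (N4), the triple $(W'_i,\nu_{i,W'_i},s_i)$ is an option. Its value is at least the job's original utility.

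Let $S^*_\kappa$ be the total scale of these options in type $\kappa$, and let $y_v$ be their total scale at $v$. Since $|W_i|\ge|v|/B$, property (N2) gives $\sum_{w\subseteq v}y_w|w|\le3DB|v|$. In particular, $y_v\le\beta_{\max}$.

For each non-root internal node, let $\beta_v$ be the least power of two that is at least $\max\{y_v,\beta_{\mathrm{parent}(v)}/2\}$. Then $\beta_v\le\beta_{\max}$ and $\beta_v\le2y_v+\beta_{\mathrm{parent}(v)}/2$. Summing over internal nodes gives
$$\sum_{w\subseteq v}\beta_w|w|\le\beta_{\max}|v|+6DB|v|+\tfrac12\sum_{w\subseteq v}\beta_w|w|.$$
So this sum is at most $24DB|v|$. Summing over the maximal nodes inside an interval shows that the internal nodes, with heights $\beta_v$, are $24DB$-sparse.

Lemma 4 with $\gamma=\eta/B$ gives functions $\mu_v$ with $\sum_v\beta_v\mu_v(t)\le48DB^2/\eta$. For every type $\kappa$ at $v$, we have $\sum_{t\in W_\kappa}\mu_v(t)\ge|W_\kappa|-\eta|v|/B\ge(1-\eta)|W_\kappa|$.

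Round $S^*_\kappa$ up to a multiple $S_\kappa$ of $\rho\beta_v$. On $W_\kappa$, define
$$\varphi_\kappa(t,u)=\frac1{S_\kappa}\Big[\sum_{i\text{ of type }\kappa}s_i\varphi_i(t,u)+(S_\kappa-S^*_\kappa)\mu_v(t)\nu_\kappa(u)\Big],$$
or $\varphi_\kappa(t,u)=\nu_\kappa(u)$ if $S_\kappa=0$.

Give probability one to the states formed by these labels. On them, let $z$ indicate the chosen options and let $\phi$ equal $\varphi_\kappa$. Constraints (3), (4), (6) and the packing constraint hold by construction, and (5) follows from (N2). Constraint (7) holds because every timetable in the average satisfies it. The added terms have load at most $K\rho M\cdot48DB^2/\eta=\eta$, so (8) follows from (N1). ∎

### C. Analysis of the Rounding

**Lemma 6.** *Given that its node has state $h$, job $i$ takes option $o$ with probability $z(h,i,o)/\pi(h)$.*

*Proof.* This holds at the home by step 3. Proceed upward by induction. Given $h$, a descendant has state $h'\succeq h$ with probability $\pi(h')/\pi(h)$. The job is therefore still unplaced with probability equal to the denominator in step 4 divided by $\pi(h)$. Multiplying by the probability in step 4 proves the claim. ∎

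**Lemma 7.** *Let $(W,\nu,s)$ be an option of a job at $v$. Let $(W',\nu',s')$ be an option of the same job at a node inside a child $c$ of $v$. Then*
$$s\le s_0+\frac{4M}{\zeta b}\cdot\frac{s'|W'|}{|c|}.$$

*Proof.* By (2), $|W'|g_i(Ms'\mathbf 1)\ge1/2$. Put $\alpha=2|W'|/|W|\le1$. By (1), $|W|g_i(\alpha Ms'\mathbf 1)\ge1$. If $s>s_0$, then (2) and monotonicity force $\zeta s/2<\alpha Ms'$. Finally, $|W|\ge b|c|$. ∎

**Lemma 8.** *Given that job $i$ takes option $o$, each $t\in W_o$ is overloaded with probability at most $4D\delta/\eta^2$.*

*Proof.* Fix a resource. Condition first only on the state of the leaf $t$, which fixes all timetables at $t$. A *side node* is a child of an ancestor of $t$ that does not itself contain $t$.

An away option at $v$ excludes the child containing the job's home. So if the option covers $t$, that child is a side node. For each side node $c$, let $Z_c$ be the request at $t$ from jobs with home inside $c$ that take an option at the parent of $c$. These variables account for all away requests. They are independent, because side nodes have disjoint subtrees and disjoint sets of jobs.

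Let $R$ be the load that the home types would place on $t$ at their full sizes $S_\kappa$. Home requests never exceed $R$. Fixing the state of $t$ affects a side node only through the state of its parent. Hence Lemma 6, (6) and (8) give
$$R+\sum_c\mathbb EZ_c\le1+4\eta.\tag{13}$$

Fix $c$. A job $j$ with home inside $c$ has an option with $s'|W'|\le|c|$. By Lemma 7, any request it makes through the parent of $c$ is at most $Ms_0+4M^2/(\zeta b)\le\delta$. Let $\ell_j$ be its expected contribution to $Z_c$ if it reaches the parent unplaced.

Let $X_c$ sum $\ell_j$ over the jobs that reach the parent, and let $Y_c$ sum it over those placed inside $c$. The total $X_c+Y_c$ is deterministic. Apply Lemma 7 to the option that each placed job took. Together with Lemma 6 and (5), this gives
$$\mathbb EY_c\le MIs_0+\frac{4M^2}{\zeta b|c|}\cdot3D|c|\le\delta.$$
As in the Bhatia–Davis inequality [23], $X_c^2\le X_c(X_c+Y_c)$ implies
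$$\operatorname{Var}X_c\le\mathbb EX_c\,\mathbb EY_c\le\delta\,\mathbb EX_c.$$
Given all outcomes inside $c$, the variable $Z_c$ is a sum of independent terms in $[0,\delta]$ with total mean $X_c$. Its conditional variance is at most $\delta X_c$. Therefore
$$\operatorname{Var}Z_c\le2\delta\,\mathbb EZ_c.\tag{14}$$

Now condition also on $i$ taking $o$. If $o$ is a home option, this concerns only a packing at an ancestor of $t$ and affects no $Z_c$. Otherwise it concerns only the side node $c_0$ containing the home of $i$. Fix all outcomes inside $c_0$ and the draw of $i$. Since $X_{c_0}\le\mathbb EZ_{c_0}+\delta$ always, $Z_{c_0}$ now has mean at most $\mathbb EZ_{c_0}+2\delta$ and variance at most $\delta\,\mathbb EZ_{c_0}+\delta^2$.

In both cases, (12)–(14) show that $R+\sum_cZ_c$ has mean at most $1+5\eta$ and variance at most $4\delta$. Chebyshev's inequality and a union bound over the resources finish the proof. ∎

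### D. Completing the Proof

Step 6 guarantees feasibility. Condition on job $i$ taking an option $(W,\nu,s)$ of type $\kappa$ at $v$.

Given the state of $v$, the states inside the children forming $W$ are independent across those children. They are also independent of the job's choice, because $W$ excludes the child containing $a_i$. Thus $\sum_{t\in W}\varphi_\kappa(t,u)$ is a sum of $n\ge b$ independent terms in $[0,|W|/n]$. By (7), its mean is at least $(1-\eta)\nu(u)|W|$. By Chebyshev's inequality, it falls more than $\eta|W|/m$ below this with probability at most $m^2/(\eta^2b)$.

By Lemma 8 and Markov's inequality, more than $\eta|W|/m$ ticks of $W$ are overloaded with probability at most $4D\delta m/\eta^3$.

By (12), with probability at least $1-\eta$ none of these events occurs for any mode. Every positive $\nu(u)$ is at least $1/m$, so the job then receives at least $(1-3\eta)\nu(u)|W|$ time in mode $u$ at ticks that are not overloaded. By (1) and (2), its progress is at least
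$$\frac{(1-3\eta)(1-4\eta)}{1+6\eta}\ge\frac1{1+20\eta}.$$
It therefore completes within $W$ at speed $1+20\eta$. By Lemmas 5 and 6, the expected utility is at least $(1-\eta)(1-2\eta)\mathrm{OPT}$. ∎

## Appendix C. Proof of Theorem 2

**(a)** Maximum independent set is APX-hard on cubic graphs [24]. Take such a graph with vertices $1,\dots,n$, edge set $E$ and independence number $\alpha\ge n/4$. Put $T=n$ and $q=5|E|$, and define
$$c_t=(q^{-t},q^{t-n-1}),\qquad\ell_t(x)=\tfrac15\big(q^tx_1+q^{n+1-t}x_2\big).$$
Then $\ell_t(c_t)=2/5$ and $\ell_t(\mathbf 1/|E|)\ge1$. Also $\ell_t(c_{t'}/|E|)\ge1$ whenever $t'\ne t$.

Vertex $t$ gives a job available only in slot $t$, with speed function $\min_r x_r/(1-c_{t,r})$. Edge $\{t,t'\}$ gives a job available in all slots, with speed function $\min\{1,\ell_t(x),\ell_{t'}(x)\}/(n-1)$. All numbers have polynomial length.

Completing vertex job $t$ leaves at most $c_t$ in its slot. If both endpoints of an edge complete, the edge job makes progress at most $(n-2+4/5)/(n-1)<1$. Deleting one endpoint for each failed edge therefore turns a schedule of utility $|E|+p$ into an independent set of size at least $p$.

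Conversely, complete the vertex jobs of an independent set and share the remaining capacity equally among the edge jobs. Each edge job runs at full speed in all but at most one slot, so it completes. Hence $\mathrm{OPT}=|E|+\alpha\le7\alpha$. Utility $(1-\varepsilon)\mathrm{OPT}$ thus yields an independent set of size at least $(1-7\varepsilon)\alpha$.

**(b)** Take a graph without isolated vertices and create one resource per edge. Vertex $v$ gives a job available only in slot 1, with speed function $\min_{e\ni v}x_e$. Every independent set can complete at speed one. At any speed below $2$, adjacent vertices cannot both complete. Approximating maximum independent set on $I$ vertices within $I^{1-\varepsilon}$ is NP-hard [25]. ∎

## Appendix D. Proof of Theorem 3

### A. Parameters and Feasibility

A job with $\nu_{i,F}\ne0$ has average load at least $\zeta s_i/m$ on $F$ in every resource. By (N1), label entries are at most $2m/\zeta$. A cell therefore has at most $Q=(1+2m/(\zeta\Delta))^{|\mathcal N|}$ labels. Put
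$$\chi=\frac{\eta^2}{6m},\qquad p_0=\frac\eta{2dBQ},\qquad N=\Big\lceil\frac2{\chi^3p_0}\Big\rceil.$$
We need $b\ge\chi^{-2}\ln(1/p_0)$. Since $d\le\log T+3$, we have $\ln(1/p_0)=O(\log\log T+\log b)$. Every integer $b\ge C_0(\Gamma+\log\log T)$ works, for a large enough constant $C_0$.

The node to which job $i$ is attached begins at most $BL_i$ slots before $a_i$. So notice $B=b^k$ suffices.

Each planner call makes at most $2N$ calls to its parent's planner. If $b=\lceil C_0(\Gamma+\log T)\rceil$, then $N=b^{O(1)}$. Each call then costs at most $(2N)^d=B^{O(d)}=T^{O(1)}$ root calls. This proves the claims on notice and running time.

Every returned plan is a restriction of a single root plan, with some timetables set to zero. In the plan at a leaf, each cell containing the leaf either has its adopted label or has zero timetables. So (10) holds for the adopted labels and the executed timetables. Rounding the labels hides load at most $d|\mathcal N|\Delta M=\eta$. Dividing by $1+4\eta$ therefore makes the allocation feasible. The backup is feasible because nodes of one depth are disjoint.

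### B. Planners Preserve Distributions

The planner $\mathcal A_v$ is determined by the true jobs and adopted labels of the proper ancestors of $v$. It is independent of the true $\omega[v]$.

**Lemma 9.** *Fix $\mathcal A_v$ and $\omega_v$, and let child $c$ lie in cell $F$. Averaged over the adopted label, the pair $(\omega[c],\mathcal A_c(\omega[c]))$ has the same law as $\omega[c]$ paired with the restriction of $\mathcal A_v(\omega[v])$ to $c$, apart from the timetables of $F$.*

*Proof.* The labels $\lambda_1,\dots,\lambda_N$ are independent and identically distributed. They are also independent of $(\omega[c],P_1,\dots,P_N)$. The matching rule is symmetric in their indices. Hence $\tau(1)$ is uniform and independent of $(\omega[c],P_1,\dots,P_N)$. Each pair $(\omega[c],P_n)$ has the required law after restriction. ∎

Applying the lemma repeatedly down a path has two consequences.

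- **(i)** The jobs adopted at a node have the same expected planned utility as the jobs selected there by the root planner.
- **(ii)** Condition on everything adopted at $v$ and its ancestors. Then the executed timetables of $F$ on $c$ have the same expectation as those returned by $\mathcal A_c(\omega[c])$. Indeed, later steps only zero the timetables of lower cells.

### C. Adopted Jobs Are Served

Fix $\mathcal A_v$ and $\omega_v$. Call a label of a cell of $v$ *rare* if step 1 adopts it with probability less than $p_0$.

**Lemma 10.** *Condition on everything adopted at $v$ and its ancestors. If the label of a cell $F$ of $v$ is not rare, its executed timetables satisfy, for every $\nu\ne0$ and $u$,*
$$\mathbb E\Big[\Big(\nu(u)|F|-\sum_{t\in F}\varphi_{F,\nu}(t,u)\Big)^+\Big]\le6\chi|F|.$$

*Proof.* Let $\lambda$ be the adopted label. Consider a fresh call of $\mathcal A_v$ with random jobs below $v$, and let $\mathcal E$ be the event that $F$ receives label $\lambda$. Put $p=\Pr[\mathcal E]\ge p_0$.

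For each of the $b$ children $c$ in $F$, define two functions of $\omega[c]$:
$$r_c=\frac{\Pr[\mathcal E\mid\omega[c]]}p,\qquad y_c=\mathbb E\Big[\frac1{|c|}\sum_{t\in c}\varphi_{F,\nu}(t,u)\ \Big|\ \mathcal E,\omega[c]\Big]\in[0,1].$$
Set $y_c=0$ where $r_c=0$. By (9) and Bayes' rule,
$$\frac1b\sum_c\mathbb E[r_cy_c]\ge\nu(u).\tag{15}$$

*Conditioning changes little.* Given $\mathcal E$, the joint law of the $\omega[c]$ has density at most $1/p$ relative to their product law. Its relative entropy is therefore at most $\ln(1/p)$. Because the reference law is a product, the same bound holds for the sum of the marginal relative entropies. The quantity $\mathbb E(r_c-1)^+$ is the total variation distance for child $c$. Pinsker's inequality and Cauchy–Schwarz give
$$\frac1b\sum_c\mathbb E(r_c-1)^+\le\sqrt{\frac{\ln(1/p)}{2b}}\le\chi.\tag{16}$$

*The matching usually succeeds.* Given $\omega[c]$, let $\alpha_c$ be the probability that $\lambda'_{\tau(1)}=\lambda$. The two lists contain $X=1+\mathrm{Bin}(N-1,p)$ and $X'=\mathrm{Bin}(N,r_cp)$ copies of $\lambda$. An optimal permutation matches $\min\{X,X'\}$ of them. By symmetry, $\alpha_c=\mathbb E\min\{1,X'/X\}$.

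Put $r=\min\{1,r_c\}$, so that $X'$ stochastically dominates $\mathrm{Bin}(N,rp)$. Since $Np\ge2/\chi^3$, Chebyshev's inequality shows that, with probability at least $1-\chi$,
$$X\le(1+2\chi)Np\qquad\text{and}\qquad X'\ge(r-\chi)Np.$$
Hence $\alpha_c\ge r-4\chi$. Equivalently, $r_c-\alpha_c\le(r_c-1)^++4\chi$.

*Service.* The matching looks only at labels. Given success and $\omega[c]$, the chosen plan therefore has the law of a fresh plan conditioned on $\mathcal E$ and $\omega[c]$. By (ii), the expected executed time in mode $u$ on $c$ is $|c|\,\mathbb E[\alpha_cy_c]$. By (15) and (16), these expectations sum to at least $(\nu(u)-5\chi)|F|$.

Under our conditioning, the executions in different children are independent. Each contributes between $0$ and $|F|/b$. The standard deviation of the sum is thus at most $|F|/\sqrt b\le\chi|F|$, and the claim follows. ∎

### D. Total Utility

Suppose no adopted label at $v$ is rare, and let $i$ be a job adopted there. By (N4), its planned progress is $G=\sum_F|F|\,G_i(s_i,\nu_{i,F})\ge1-4\eta$. Positive mix entries are at least $1/m$. Lemma 10 therefore bounds the expected shortfall, before division by $1+4\eta$, by $6\chi mG=\eta^2G$.

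By Markov's inequality, with probability at least $1-\eta$ the job makes progress at least $(1-\eta)(1-4\eta)/(1+4\eta)$ within $W_i$. Including the factor $1+\eta$ absorbed into $g_i$, speed $1+20\eta$ completes it. This speed also suffices for the backup.

By (i), Lemma 2 and Theorem 1, the adopted jobs have expected planned utility at least $(1-\eta)(1-2\eta)\mathbb E[\mathrm{OPT}]$. It remains to pay for rare labels.

Let $O_v$ be the optimum for the jobs attached to $v$ alone, with the factor $1+\eta$ absorbed. It depends only on $\omega_v$. The jobs adopted at $v$ come from one feasible root schedule, so their planned utility is at most $O_v$. Given $\mathcal A_v$ and $\omega_v$, some label at $v$ is rare with probability at most $BQp_0=\eta/(2d)$.

For a fixed tree, rare labels thus cost at most $\frac\eta{2d}\sum_v\mathbb EO_v$. The backup contributes at least $\frac{\eta(1-\eta)}d\sum_v\mathbb EO_v$, which covers this cost. The total expected utility is at least
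$$(1-\eta)^3(1-2\eta)\,\mathbb E[\mathrm{OPT}]\ge(1-5\eta)\,\mathbb E[\mathrm{OPT}].\qquad∎$$

## Appendix E. Proof of Theorem 4

Use slots $1,\dots,2n$ and an integer notice $\Lambda<n$. There are three groups of jobs:

- one long job, available throughout, with speed function $x/(2n)$ and utility $2$;
- in each of the first $n$ slots, a one-slot job with speed function $x$ and utility $1/n$;
- in each of the last $n$ slots, a one-slot job with speed function $x$ and utility $2/n$.

One fair coin decides whether the whole third group is submitted. Thus $\mathbb E[\mathrm{OPT}]\ge5/2$.

At speed $1+\varepsilon$, completing the long job leaves room for at most $2\varepsilon n$ short jobs. The coin is unknown during the first $n-\Lambda$ slots.

If the algorithm completes more than $2\varepsilon n$ short jobs in those slots, it loses the long job, and its expected utility is at most $1+1=2$. Otherwise it earns at most $2+4\varepsilon$ if it completes the long job, and at most $2+2\varepsilon+\Lambda/n$ if it does not. Its ratio is therefore at most $4/5+2\varepsilon+\Lambda/n$.

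For $n=1$ and $\Lambda=0$, with idle slots appended, the jobs are independent. This proves the first claim. Taking $T=2n\to\infty$ proves the second. ∎
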